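# The Cost of Certifying a Policy in Confounded Imitation Learning with an Unknown Confounding Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng et al. (2025) select an instrumental variable for imitation learning by testing the $w$ most recent states, without knowing how long the confounders last. Their guarantees concern infinite samples. We bound the amount of data that any such certification needs, for stationary demonstrations with deterministic, fully actuated dynamics. Let $N(w)$ be the number of observed states needed to show that the expert reacts to the state at all, given that confounding lasts at most $w$ steps. Suppose that the one-step conditional densities are within constant factors of a fixed density, and let $\rho$ be the mixing rate of the observed states. We prove that $N(w)=\rho^{-2w+o(w)}$ if $\rho>0$, and that $N(w)$ is super-exponential if $\rho=0$. The policy and the confounders may be nonlinear and non-Gaussian, and the true horizon may be short. One covariance test at a lag just beyond $w$ attains the exponent. For the unconfounded policy $s\mapsto Ls$ on the circle, with integer $L\ge2$, we find $\log N(w)=\Theta(L^{2w})$ under Gaussian action noise and $\Theta(w^2)$ under Laplace noise.

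## 1 Introduction

Imitation learning fits a policy to recorded states and actions. An unrecorded disturbance that lasts several steps moves the current action directly, and moves the current state through earlier actions. This biases regression. A state older than the disturbance can serve as an instrumental variable (IV). Swamy et al. (2022) developed this idea for short confounding. Shao et al. (2025) allow a longer, known horizon, and show that their ill-posedness measure is monotone in it.

Zeng et al. (2025) treat the horizon $\tau$ as unknown. In their Confounded Causal Imitation Learning (C2L) model, the disturbance is a function of a sliding window of independent confounders. Their algorithm scans $w$ lags and keeps the first one that is independent of an auxiliary residual. This test is their AB Criterion; see also Guo et al. (2024). They do not bound the sample size that it needs.

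One might hope for a guarantee that depends on $\tau$ and only mildly on $w$. Non-Gaussian confounders carry information beyond covariances. Moreover, sliding-window functions of independent variables, called *block factors*, obey constraints that do not follow from independence at a distance (Burton et al., 1993; Holroyd and Liggett, 2016). A better procedure could try to use both.

We show that neither improves the exponent, in the setting of Section 2. We make three contributions.

1. Under a bounded-density-ratio assumption, we find the exact exponent of the cost of rejecting a constant policy (Theorem 2). It is set by the strength of the instruments older than $w$. The lower bound holds against every rival policy, and it also limits lag selection (Corollary 1).
2. We approximate the demonstrations by a block factor at the optimal exponential rate. The main step builds a hidden Markov realization that mixes as fast as the *observed* process (Lemma 2).
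3. We give fixed smooth models whose cost is doubly exponential in $w$ (Theorem 3). This is the worst growth possible for unconfounded Lipschitz policies of bounded distortion on a torus with Gaussian noise (Theorem 4).

Several ideas come from earlier work. Hatanaka (1975) studied identification with unknown lag lengths, and Faust (1996) studied nearly indistinguishable time series. Lemma 2 starts from the minimal realization of Kalman (1963). Lemma 3 uses Doeblin splitting, as in Nummelin (1978) and Murdoch and Green (1998). The closest approximation result that we know is quantum: Malz et al. (2024) prepare matrix product states in optimal depth up to a constant factor. Doubly exponential decay of correlations for noisy toral maps is known (Thiffeault and Childress, 2003; Feng and Iyer, 2019), and Theorem 4 adapts the lower bound on decay in Feng and Iyer's Theorem 2.12, which follows Poon (1996). Fast decay alone limits only tests based on lagged dependence. To limit all tests, one must construct a rival C2L model, which we do here.

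## 2 Problem formalization

### 2.1 Preliminaries

States and actions lie in a group $G$, which is $\mathbb R^d$, the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, or a finite abelian group. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is jointly convex, subadditive over products, and does not increase when a common Markov kernel is applied. Also $\mathrm{TV}\le H$ and $H^2\le\chi^2$. Positive constants $c,C$ may depend on the true model and the rival policy, but not on $w$.

A process is ***$w$-local*** if its value at time $t$ is a fixed measurable function of an i.i.d. sequence at $w$ consecutive times, in a fixed position relative to $t$.

### 2.2 Confounded causal imitation learning models

A model with policy $\pi$ and horizon $\tau$ is

$$
a_t=\pi(s_t)+h(u_t,\dots,u_{t-\tau})+e_t,\qquad s_{t+1}=a_t. \tag{1}
$$

The confounders $(u_t)$ and the action noise $(e_t)$ are independent i.i.d. sequences. The confounders take values in any standard Borel space, and $\pi,h$ are measurable. The process $(s,u,e)$ is stationary, and $(u_j,e_j)_{j\ge t}$ is independent of $(s_j,u_{j-1},e_{j-1})_{j\le t}$. Known dynamics $s_{t+1}=p(s_t)+a_t$ reduce to (1) on replacing $\pi$ by $p+\pi$.

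This is the C2L model without transition noise, observed in steady state. Both restrictions matter. Observed transition noise, or an initial state independent of the confounders, would supply an exogenous variable whatever the horizon.

A lag $k\ge1$ is ***valid*** if $s_{t-k}$ is dependent on $s_t$ (relevance) and independent of $(u_t,\dots,u_{t-\tau},e_t)$ (exogeneity). Exclusion holds by the form of (1). The data are independent trajectories whose lengths are chosen in advance. We call this choice a *design*, and its *size* is the total number of states.

**Our goal** is to fix a true model $M$ and find how much data excludes a wrong policy when the learner knows only that the horizon is at most $w$.

## 3 Cost of certifying the policy

**Definition 1 (Certification Cost).** For a policy $\pi'$, let $N(w,\pi')$ be the smallest size of a design that admits a test accepting

- with probability at least $2/3$ under $M$, and
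- with probability at most $1/3$ under every model with policy $\pi'$ and horizon at most $w$.

Write $N(w)=N(w,0)$.

Constants can be absorbed into $h$, so $N(w)$ is the cost of showing that the state has any effect on the action. Tests may be tailored to $M$. This strengthens our lower bounds, and our upper bounds use such tests.

**Definition 2 (Mimicking).** $M$ is *$(w,n)$-mimicked* if some $w$-local state process produces data within total variation $1/10$ of the data from $M$, for every design of size at most $n$.

**Lemma 1 (Reduction to Local Processes).** *If $M$ is $(w,n)$-mimicked, then $N(w,\pi')>n$ for every policy $\pi'$.*

All proofs are in the Appendix. We begin with linear policies, where an elementary argument suffices.

**Theorem 1 (Cost in Linear C2L).** *Let $G=\mathbb R$ and $\pi(s)=\lambda s$ with $0<|\lambda|<1$. Suppose that $e_t$ is a nondegenerate Gaussian, $\mathbb Eh^4<\infty$ and $\mathrm{Cov}(s_0,s_\tau)\ne0$. For large $w$, the model is $(w,c|\lambda|^{-2w})$-mimicked, and*
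$$c|\lambda|^{-2w}\le N(w)\le Cw|\lambda|^{-2w}.$$

Thus non-Gaussian confounders do not change the exponent. For nonlinear policies we use the following condition.

**Assumption 1 (Bounded Density Ratio).** There are a probability measure $\nu$ on $G$ and a constant $A$ such that the law of $\pi(s)+h(u_t,\dots,u_{t-\tau})+e_t$ has a density in $[1/A,A]$ with respect to $\nu$, for all values of $s,u_t,\dots,u_{t-\tau}$.

On $\mathbb R$, this holds for bounded $\pi,h$ with Laplace, logistic or Student noise. On a torus or finite group, it holds for all $\pi,h$ when the noise density is bounded above and away from zero. It covers wrapped Gaussian noise, but in general not Gaussian noise on $\mathbb R^d$.

We measure the strength of the instruments at distance $k$ by

$$
\alpha(k)=\sup\big\{|\mathrm{Cov}(f(s_0,s_{-1},\dots),\,g(s_k,s_{k+1},\dots))|:\ |f|,|g|\le1\big\}.
$$

**Theorem 2 (Exact Exponent in Nonlinear C2L).** *Under Assumption 1, the limit $\rho=\lim_k\alpha(k)^{1/k}$ exists and is less than $1$. Moreover:*

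*(i) For each $\theta\in(\rho,1)$, the model is $(w,\theta^{-2w})$-mimicked for all large $w$.*

*(ii) If $\rho>0$, then $N(w)\le w^C\rho^{-2w}$ for large $w$. The test estimates one covariance between two fixed windows of states, at a distance between $w+1$ and $w+C$.*

*Consequently $w^{-1}\log N(w)\to2\log(1/\rho)$, where the limit is $\infty$ if $\rho=0$.*

The test in (ii) uses only independence at a distance, while (i) applies to all tests. The additional constraints on block factors therefore cannot improve the exponent.

The lower bounds also apply to lag selection, even if the learner is promised that a valid lag exists.

**Corollary 1 (Limit on IV Selection).** *Let $G$ be $\mathbb R^d$ or $\mathbb T^d$, and let $e_t$ have a Lebesgue density. Suppose that $M$ is $(w,n_w)$-mimicked with $n_w\to\infty$. Fix $k\ge1$ such that $a_t$ and $s_{t-k}$ are dependent under $M$. For large $w$ there is a model $M_w$ with constant policy, horizon $w$ and nondegenerate Gaussian action noise, in which lag $w$ is valid and lag $k$ is invalid, with the following property. Any procedure that uses a design of size at most $n_w$ and returns lag $k$ with probability at least $2/3$ under $M$ returns it with probability at least $1/2$ under $M_w$.*

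## 4 A two-stage mimicking construction

Let $U_t=(u_{t-1},\dots,u_{t-\tau})$. Then $Z_t=(s_t,U_t)$ is a Markov chain; call its stationary law $\mu$. Stage I replaces it by a faster chain without changing the law of the states. Stage II makes that chain local.

### 4.1 Stage I: Removing the invisible modes

The chain $Z$ can mix much more slowly than the states. For example, take $G=\mathbb Z_2$, $\pi(s)=s$ and $h=u_t+u_{t-1}$ with fair bits $u_t$, and let $e_t=1$ with small positive probability. The states are i.i.d., but $s_t+u_{t-1}$ rarely changes. Truncating the memory of $Z$ would give the wrong exponent.

**Lemma 2 (Fast Realization).** *Suppose that Assumption 1 holds, and let $\theta\in(\rho,1)$. For all large $\ell$ there is a law $Q_\ell$ of $(Z_0,s_1,\dots,s_{\ell-1},Z_\ell)$ with two properties.*

*(i) Both endpoints have law $\mu$. Their joint density $q_\ell$ with respect to $\mu\otimes\mu$ satisfies $|q_\ell-1|\le\theta^\ell/6$.*

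*(ii) If any sequence $Q_{\ell_1},Q_{\ell_2},\dots$ of these laws is joined at the endpoints as a Markov chain, then the states have the same law as under $M$.*

### 4.2 Stage II: Cutting the long dependencies

The next lemma makes the endpoint chain local. Its error is the *square* of the size of the discarded dependence, which gives the factor $2$ in Theorem 2.

**Lemma 3 (Local Truncation).** *Let $(t_i)_{i\in\mathbb Z}$ be increasing integers and let $\theta\in(0,1)$. Let $(V_i)$ be a Markov chain on a standard Borel space, with all marginals equal to $\mu$. Suppose that its transition densities $q_i$ from $V_{i-1}$ to $V_i$, with respect to $\mu$, satisfy*
$$|q_i-1|\le\theta^{t_i-t_{i-1}}/6\le1/20.$$
*For each integer $W\ge0$ there is a process $\tilde V$, built from i.i.d. seeds, with two properties.*

*(i) $\tilde V_i$ is given by a shift-invariant rule. The rule uses only the seeds, densities $q_j$ and gaps $t_j-t_{j-1}$ of those $j$ with $t_i-W\le t_j\le t_i$.*

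*(ii) On any $R$ consecutive indices, $H^2(V,\tilde V)\le C_0R\,\theta^{2(W+1)}$, where $C_0$ is absolute.*

## 5 Examples with super-exponential cost

We now take $\pi(s)=Ls$ on the circle, with an integer $L\ge2$. We compare wrapped Gaussian noise, whose Fourier coefficients are $\beta(|j|)=e^{-cj^2}$, with wrapped Laplace noise, for which $\beta(|j|)=(1+cj^2)^{-1}$.

**Theorem 3 (Super-Exponential Lower Bounds).** *Let $G=\mathbb T$ and $\pi(s)=Ls$, with any confounders, $h$ and $\tau$. For large $w$, the model is $(w,n)$-mimicked with*

- *$\log n=cL^{2w}$, under Gaussian noise;*
- *$\log n=w^2\log L-Cw$, under Laplace noise.*

*For Gaussian noise of variance $\sigma^2$, the resulting bound on $N(w)$ persists if the rival models must have Gaussian action noise of variance $\sigma^2/(4+4L^2)$. The Gaussian mimicking bound also holds on $G=\mathbb R$, for $\pi(s)=\mathrm{dist}(Ls,\mathbb Z)$ and $h=0$.*

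The next result shows that these orders are right when the true model is unconfounded.

**Theorem 4 (Upper Bound for Lipschitz Policies).** *Let $G=\mathbb T^d$ and $h=0$. Let $\pi$ be $L$-Lipschitz with $L>1$, and suppose that it maps the uniform law to a law with density in $[1/J,J]$. Suppose that the noise density is bounded above and away from zero, with Fourier coefficients $\beta(|j|)$ for a positive nonincreasing function $\beta$. If $\pi'$ is Lipschitz and $\pi-\pi'$ is not constant, then*
$$N(w,\pi')\le C^{w+1}\prod_{j=0}^{w}\beta\big(C(LJ)^j\big)^{-2}.$$

For Gaussian noise this is at most doubly exponential. For $\pi(s)=Ls$ we have $J=1$, so with $h=0$ the two theorems give

| Action noise | $\log N(w)$ |
|---|---|
| Gaussian | $\Theta(L^{2w})$ |
| Laplace | between $w^2\log L-O(w)$ and $2w^2\log L+O(w)$ |

In these two examples there is no confounding, and lag $1$ is valid. The entire cost comes from having to verify this.

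## 6 Conclusion

For stationary demonstrations with deterministic, fully actuated dynamics, certification is governed by the largest horizon that the learner must allow. Under Assumption 1, no test of a constant policy beats the exponent of the instruments older than $w$. On the circle, the cost can be doubly exponential. We have not determined the exact exponent for general rival policies, the constant in the Laplace example, or the cost in the presence of transition noise.

## Appendix A: Proofs

We write $h_t=h(u_t,\dots,u_{t-\tau})$ and $\xi_t=h_t+e_t$. Under a constant policy with horizon at most $w$, the states up to time $0$ are independent of the states from time $w+1$ on.

### A.1 Proof of Lemma 1

Relabel the i.i.d. sequence so that the mimicking process is $\tilde s_t=F(u_{t-1},\dots,u_{t-w})$. Set $e_t=0$ and $h_t=\tilde s_{t+1}-\pi'(\tilde s_t)$, which is a function of $u_t,\dots,u_{t-w}$. This is a model with policy $\pi'$, horizon $w$ and states $\tilde s$. The acceptance probability of any test under this model is within $1/10$ of that under $M$. ∎

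### A.2 Proof of Theorem 1

Here $s_t=\sum_{j\ge0}\lambda^j\xi_{t-1-j}$. Put $k=w-\tau$ and let $\tilde s_t$ be the sum of the first $k$ terms. This process is $w$-local, and

$$\tilde s_0=s_0-\lambda^ks_{-k},\qquad \tilde s_{t+1}=\lambda\tilde s_t+\xi_t-\lambda^k\xi_{t-k}.$$

Thus $(\tilde s_0,\dots,\tilde s_{T-1})$ arises from the true recursion on shifting $e_{-1}$ by $-\lambda^ks_{-k}$ and shifting $e_t$ by $-\lambda^k\xi_{t-k}$ for $0\le t\le T-2$. Each shift is determined by $u$ and earlier noise. By the chain rule for Gaussian shifts, the relative entropy is at most $CT\lambda^{2k}$. Summing over trajectories and applying Pinsker's inequality proves the lower bound.

For the upper bound, let $Y=(s_0-s_0')s_{w+1}$, where $s_0'$ comes from an independent trajectory. Accept if $|\sum Y_i|>2(\sum Y_i^2)^{1/2}$ for i.i.d. copies $Y_i$. Under a constant policy $Y$ is symmetric. Chebyshev's inequality, conditional on the $|Y_i|$, then bounds the acceptance probability by $1/4$. Under $M$ we have $\mathbb EY=\lambda^{w+1-\tau}\mathrm{Cov}(s_0,s_\tau)$ and $\mathbb EY^2\le C$. So $C|\lambda|^{-2w}$ copies suffice. ∎

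### A.3 The observable spectrum and Theorem 2(ii)

Let $\gamma$ be the law of $u_t$, and let $K$ be the transition operator of $Z$ on $L^2(\mu)$. For $m\ge\tau+1$, Assumption 1 shows that the law of $Z_m$ given $Z_0$ has a density in $[1/A,A]$ with respect to $\nu\otimes\gamma^\tau$. The same is therefore true of $\mu$. Hence $K^m$ has a kernel $k_m\in[A^{-2},A^2]$ with respect to $\mu$. In particular $K^m$ is compact, the stationary law is unique, and $\alpha(k)$ decays exponentially by Doeblin's theorem.

For a bounded function $\phi$ on $G$, let $D_\phi$ be multiplication by $\phi(s)$. Define two closed subspaces of $L^2(\mu)$.

- $\mathcal P$ is the closure of the vectors $x_f=\mathbb E[f\mid Z_0]$, where $f$ is a bounded function of finitely many states at times $\le0$.
- $\mathcal F$ is the closure of the vectors $y_g=\mathbb E[g\mid Z_0]$, where $g$ is a bounded function of finitely many states at times $\ge0$.

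Both contain $1$ and are invariant under every $D_\phi$. By the Markov property, $\mathcal P$ is invariant under $K^*$ and $\mathcal F$ under $K$. Put

$$\mathcal N=\mathcal P^\perp,\qquad \mathcal E=\overline{\mathcal F+\mathcal N},\qquad \mathcal S=\mathcal E\cap\mathcal P,$$

and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Then $\mathcal E=\mathcal S\oplus\mathcal N$ and $\Pi1=1$. Since $D_\phi$ is self-adjoint and preserves $\mathcal S$, it commutes with $\Pi$.

The spaces $\mathcal N\subset\mathcal E$ are invariant under $K$, $D_\phi$ and $\Pi$, and $\Pi$ acts as the identity on $\mathcal E/\mathcal N$. This gives $(\Pi K\Pi)^k=\Pi K^k\Pi$, and the following rule.

> **Insertion rule.** Let $x\in\mathcal P$ and $y\in\mathcal F$, and let $X$ be a product of operators $K$ and $D_\phi$. Inserting copies of $\Pi$ anywhere in the product does not change $\langle x,Xy\rangle$.

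Let $\bar K$ be the restriction of $\Pi K\Pi$ to the mean-zero part $\mathcal S_0$ of $\mathcal S$, and let $\rho'$ be its spectral radius. For centered $f,g$, the covariance of $f$ with $g$ shifted by $k$ is

$$c_k=\langle x_f,K^ky_g\rangle=\langle\Pi x_f,\bar K^k\Pi y_g\rangle.$$

By approximation this also holds for functions of infinitely many states. So $\alpha(k)\le\|\bar K^k\|$ and $\limsup\alpha(k)^{1/k}\le\rho'$.

Suppose that $\rho'>0$. A power of $\bar K$ is compact. Its spectrum on the circle $|z|=\rho'$ thus consists of finitely many isolated eigenvalues, with a nonzero spectral projection $E$ of finite rank. The rest of the spectrum lies strictly inside a disc of radius $\rho_1<\rho'$.

For centered $f$ and $g$, the vectors $\Pi x_f$ are dense in $\mathcal S_0$, and so are the vectors $\Pi y_g$. We can therefore choose bounded $f,g$, each depending on finitely many states, such that $d_k=\langle\Pi x_f,\bar K^kE\Pi y_g\rangle$ has $d_0\ne0$. Then $c_k=d_k+O(\rho_1^k)$.

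The sequence $d_k$ satisfies a linear recurrence, of some order $b$, whose roots all have modulus $\rho'$. The $k$th power of the inverse companion matrix has norm $O(k^b\rho'^{-k})$. Hence, for large $k$,

$$\max_{k\le j<k+b}|c_j|\ge c\,k^{-b}\rho'^{\,k}.$$

It follows that $\alpha(k)^{1/k}\to\rho'$. Thus $\rho$ exists and equals the spectral radius of $\bar K$, including when $\rho'=0$.

Finally, take $k=w+1$ and the maximizing $j$. Under a constant policy, the covariance at distance $j$ vanishes. It can be estimated to within $|c_j|/2$ from $O(c_j^{-2})$ independent trajectories of length $O(w)$. This proves Theorem 2(ii). ∎

### A.4 Proof of Lemma 2

The idea is to insert $\Pi$ into the chain. Although $\Pi$ need not preserve positivity, the resulting path measure is positive if $\Pi$ is surrounded by enough observed states.

**Step 1: The confounders forget, given the states.** We claim that there are a constant $A'$ and numbers $\eta_m\to0$ such that, conditionally on $s_0,\dots,s_m$:

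- (a) $U_0$ and $U_m$ each have a density in $[1/A',A']$ with respect to $\gamma^\tau$;
- (b) their joint density is within a factor $1\pm\eta_m$ of the product of these densities.

For $\tau=0$ there is nothing to prove. Otherwise, the conditional density of $(u_{-\tau},\dots,u_{m-1})$ is proportional to the density of $Z_0$ times $m$ one-step densities. Each factor lies in $[1/A,A]$ and involves at most $\tau+1$ consecutive confounders.

A block $U_t$ occurs in at most $2\tau+1$ factors. Its density given all the other variables thus lies in $[1/A',A']$, with $A'=A^{4\tau+2}$. Averaging gives (a).

The factorization also makes $(U_t)$ a conditional Markov chain, whose $\tau$-step transition densities lie in $[1/A',A']$. By Doeblin's theorem, the law of $U_{m-\tau}$ given $U_0$ approaches its marginal in total variation, uniformly in $U_0$ and the states. The last $\tau$ steps turn this into uniform convergence of densities. Together with (a), this gives (b).

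**Step 2: One projection can be inserted.** For bounded $f,g,\phi_1,\dots,\phi_{2m-1}$, write $D_t=D_{\phi_t}$ and define

$$\Lambda=\langle f,\ KD_1\cdots KD_m\,\Pi\,KD_{m+1}\cdots KD_{2m-1}Kg\rangle.$$

Let $\Lambda_0$ be the same expression without $\Pi$. It is the true expectation of $f(Z_0)\prod_t\phi_t(s_t)\,g(Z_{2m})$. We claim that, for large $m$ and nonnegative functions,

$$|\Lambda-\Lambda_0|\le\Lambda_0/2.\tag{2}$$

Put $\Phi=\prod_{t\le m}\phi_t(s_t)$ and $\Phi'=\prod_{t>m}\phi_t(s_t)$, and define

$$x=\mathbb E[f(Z_0)\Phi\mid Z_m],\qquad y=\mathbb E[\Phi'g(Z_{2m})\mid Z_m].$$

Then $\Lambda_0=\langle x,y\rangle$ and $\Lambda=\langle x,\Pi y\rangle$.

Define $x^\circ$ by replacing $f(Z_0)$ with $\mathbb E[f(Z_0)\mid s_0,\dots,s_m]$. Define $y^\circ$ by replacing $g(Z_{2m})$ with $\mathbb E[g(Z_{2m})\mid s_m,\dots,s_{2m}]$. Then $x^\circ\in\mathcal P$ and $y^\circ\in\mathcal F$, so $\langle x^\circ,(I-\Pi)y^\circ\rangle=0$. By (b), with $\eta=\eta_m<1$,

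$$|x-x^\circ|\le\eta x^\circ,\qquad|y-y^\circ|\le\eta y^\circ\qquad\text{almost everywhere}.$$

For $v\in L^2(\mu)$, write $\|v\|_s^2=\mathbb E[v^2\mid s]$. The orthogonal projection $I-\Pi$ commutes with every $D_\phi$, so $\|(I-\Pi)v\|_s\le\|v\|_s$ almost surely. The conditional Cauchy–Schwarz inequality now gives

$$
|\Lambda-\Lambda_0|\le|\langle x-x^\circ,(I-\Pi)y\rangle|+|\langle x^\circ,(I-\Pi)(y-y^\circ)\rangle|\le3\eta\,\mathbb E\big[\|x^\circ\|_s\|y^\circ\|_s\big].
$$

Each of $x^\circ,y^\circ$ is the conditional expectation, given $(s_m,U_m)$, of a nonnegative function of states. By Bayes' formula and (a), each is within a factor $A'^2$ of its conditional mean given $s_m$. Therefore

$$\mathbb E\big[\|x^\circ\|_s\|y^\circ\|_s\big]\le A'^8\langle x^\circ,y^\circ\rangle\le A'^8(1-\eta)^{-2}\Lambda_0.$$

This proves (2) for large $m$. Fix such an $m\ge\tau+1$.

On indicator functions, $\Lambda$ defines a finitely additive set function on the algebra generated by rectangles. By (2), it is nonnegative and dominated by the measure $\frac32\Lambda_0$. It is thus countably additive, and extends to a measure on $(Z_0,s_1,\dots,s_{2m-1},Z_{2m})$. Since $K$, $K^*$ and $\Pi$ fix $1$, this is a probability measure with both endpoint marginals equal to $\mu$.

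**Step 3: Joining the pieces.** For $\ell>4m$, obtain $Q_\ell$ by joining $\Lambda$, the true chain for $\ell-4m$ steps, and $\Lambda$ again. Joining corresponds to multiplying operators. In any sequence of these laws, the expectation of $\prod_t\phi_t(s_t)$ is therefore the true operator expression with copies of $\Pi$ inserted. The insertion rule proves (ii).

The endpoint density is

$$q_\ell(z,z')=\big\langle k_m(z,\cdot),\ \Pi K^{\ell-2m}\Pi\,k_m(\cdot,z')\big\rangle.$$

Both kernel sections have mean $1$ and norm at most $A^2$. So $|q_\ell-1|\le A^4\|\bar K^{\ell-2m}\|$. Since $\bar K$ has spectral radius $\rho<\theta$, this proves (i). ∎

### A.5 Proof of Lemma 3

Put $\epsilon_i=\theta^{t_i-t_{i-1}}/3\le1/10$ and $r_i=(q_i-1)/\epsilon_i$, so that $|r_i|\le1/2$. Independently for each $i$, call the link from $i-1$ to $i$ *active* with probability $\epsilon_i$. If it is active, draw $V_i$ from $(1+r_i(V_{i-1},\cdot))\mu$. Otherwise draw $V_i$ afresh from $\mu$. This generates the given chain.

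To generate $\tilde V$, treat link $i$ as inactive whenever all links $j$ with $t_i-W\le t_j\le t_i$ are active. Then $\tilde V_i$ is either a fresh draw, or is computed forward from a fresh draw at some $t_j\ge t_i-W$. This proves (i).

For (ii), generate the activities in two steps. First declare each link *dead*, and hence inactive, with probability $1/2$. Then activate each remaining link with probability $2\epsilon_i$. Given the dead links, both processes split into independent stretches.

Consider a stretch with $j$ links that are not dead. Let $I$ be its set of active links, and $\tilde I\subset I$ the set retained by $\tilde V$. Write $f_I=\prod_{i\in I}(1+r_i)\in[0,(3/2)^{|I|}]$. With respect to $\mu^{\otimes(j+1)}$, the two densities are

$$f=\mathbb Ef_I=\prod_i(1+2\epsilon_ir_i)\ge0.9^j,\qquad\tilde f=\mathbb Ef_{\tilde I}.$$

If $I\ne\tilde I$, then one of at most $j$ specified runs of links is entirely active, and the gaps in that run sum to at least $W+1$. In $\mathbb E[(3/2)^{|I|}\mathbf 1\{\text{run active}\}]$, each link of the run contributes $3\epsilon_i=\theta^{t_i-t_{i-1}}$. Each other link contributes $1+\epsilon_i\le1.1$. Hence $|f-\tilde f|\le j\,\theta^{W+1}1.1^j$, and

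$$H^2(f,\tilde f)\le\sup|\tilde f/f-1|^2\le j^2(3/2)^j\,\theta^{2(W+1)}.$$

A given index lies in a stretch with $j$ links with probability $(j+1)2^{-j-2}$. Convexity and subadditivity of $H^2$ give (ii), with $C_0=\sum_j(j+1)j^2(3/4)^j/4$. ∎

### A.6 Proof of Theorem 2(i)

Fix $\theta_1\in(\rho,\theta)$. Choose $r$ so that Lemma 2 holds with $\theta_1$, and $\theta_1^\ell/6\le1/20$, for all $\ell>r$.

Give the times i.i.d. uniform marks. Call a time an *anchor* if its mark is the largest within distance $r$. Consecutive anchors $t_{i-1}<t_i$ are more than $r$ apart.

Let $p_B$ be the probability that $B$ given consecutive times contain no anchor. On this event, start at the middle time and move repeatedly to a larger mark within distance $r$. At least $j=\lfloor(B-1)/(2r)\rfloor$ moves are possible. There are at most $(2r)^j$ paths of this length, and each has increasing marks with probability at most $1/j!$. So $p_B\le(2r)^j/j!$.

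Given the anchors, draw a Markov chain $(V_i)$ with transition densities $q_{t_i-t_{i-1}}$. Fill each gap independently from $Q_{t_i-t_{i-1}}$, conditioned on its endpoints. By Lemma 2, the resulting states have exactly the law of $M$.

Now replace $V$ by the process $\tilde V$ of Lemma 3, attaching all seeds to the anchor times. A trajectory of length $T$ involves at most $T+1$ anchors. For every design of size at most $n$, the squared Hellinger distance is therefore at most $2C_0n\theta_1^{2W}$.

Finally, replace the state at time $t$ by $0$ unless every $B$ consecutive times in $[t-W-2B,\,t+B]$ contain an anchor. The resulting state is a fixed function of the marks and seeds in $[t-W-2B-r,\,t+B+r]$. Choose

$$B=\lceil w/\sqrt{\log w}\,\rceil,\qquad W=w-3B-2r-1.$$

The process is then $w$-local, and its total variation distance from the true data is at most

$$(2C_0n)^{1/2}\theta_1^{W}+nw\,p_B.$$

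Here $W=w-o(w)$ and $\log(1/p_B)\ge cw\sqrt{\log w}$. Both terms tend to zero when $n=\theta^{-2w}$. ∎

### A.7 Proof of Corollary 1

Write the mimicking process $\tilde s$ as in A.1. Add independent Bernoulli$(p)$ variables $v_t$ to the confounders, and let $e'_t$ be independent Gaussian noise. Define $M_w$ by

$$s'_t=z_t\tilde s_t+e'_{t-1},\qquad z_t=(1-v_{t-1})(1-v_{t-1-w}).$$

This is a model with policy $0$ and horizon $w$.

The true data law is absolutely continuous, so adding noise of small variance changes it by little in total variation. Adding the same noise to both processes does not increase their distance. The factors $z_t$ alter the data with probability at most $2pn_w$. Only finitely many designs have size at most $n_w$. For small enough $p>0$ and noise variance, $M_w$ is thus within $1/6$ of $M$ on all of them. This gives the claim about procedures.

Lag $w$ is exogenous in $M_w$. For relevance, note that $\mathbb P(\tilde s_t=0)\le1/10$. When the noise is small, some set $F$ therefore has $\Delta=\mathbb P(\tilde s_t+e'\in F)-\mathbb P(e'\in F)\ne0$. Since $\tilde s_t$ and $\tilde s_{t-w}$ are independent,

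$$\mathrm{Cov}(\mathbf 1_F(s'_t),\mathbf 1_F(s'_{t-w}))=\Delta^2\,\mathrm{Cov}(z_t,z_{t-w})=\Delta^2p(1-p)^3>0.$$

The two models are within $1/6$ on $\lfloor n_w/(k+2)\rfloor\to\infty$ independent trajectories of length $k+2$. Their distance on one such trajectory must then tend to zero. So $a_t$ and $s_{t-k}$ are dependent under $M_w$ for large $w$. In that model $a_t$ is a function of the confounders and noise alone, so lag $k$ is not exogenous. ∎

### A.8 Proof of Theorem 3

The map $s\mapsto Ls+a$ preserves the uniform law for each $a$. By uniqueness of the stationary law, $s_t$ is uniform and independent of the entire confounder sequence $u$.

Put $V_t=L^ks_t$. Then

$$V_{t+1}=LV_t+L^kh_t+L^ke_t,\qquad s_t=V_{t-k}+\sum_{j=0}^{k-1}L^j(h_{t-1-j}+e_{t-1-j}).\tag{3}$$

The density of $L^ke_t$ on $\mathbb T$ has Fourier coefficients $\beta(|j|L^k)$. It is therefore within $\delta_k=\sum_{j\ne0}\beta(|j|L^k)$ of $1$. Given $u$, the process $V$ is a Markov chain with uniform marginals and transition densities within $\delta_k$ of $1$. Given $u$ and $V$, the variables $e_t$ are independent, and each has the noise law conditioned on the value of $L^ke_t$ prescribed by (3).

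We can thus generate the states by drawing $u$, then $V$, then $e$, and applying the second formula in (3). Replace $V$ by the process $\tilde V$ of Lemma 3, applied conditionally on $u$ with $t_i=i$ and $\theta=6\delta_k$. The resulting states are $(k+W+\tau+O(1))$-local. A trajectory of length $T$ uses $T+k$ values of $V$. So on designs of size at most $n$,

$$H^2\le C_0\,n(k+1)(6\delta_k)^{2(W+1)}.$$

For Gaussian noise, $\delta_k\le Ce^{-cL^{2k}}$, and we take $W=0$ and $k=w-\tau-O(1)$. For Laplace noise, $\delta_k\le CL^{-2k}$, and we take both $k$ and $W$ equal to $w/2-O(1)$. These choices give the two stated bounds.

*Fixed action noise in the rival.* Put $\sigma_0^2=\sigma^2/(4+4L^2)$, and let $e',e''$ be independent white Gaussian sequences of variance $\sigma_0^2$. Let $(x_t)$ follow the model with policy $Ls$, action noise of variance $\sigma^2/2$, and confounding term $h_t+e'_t+Le'_{t-1}$. Set $s_t=x_t+e''_{t-1}$.

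The sequence $(e'_t+Le'_{t-1})+(e''_t-Le''_{t-1})$ is white Gaussian noise of variance $\sigma^2/2$. Also, $s_0$ is uniform and independent of the disturbances from time $0$ on. Hence $s$ has the law of $M$. Mimicking $x$ and adding $e''$ gives a rival with policy $0$ and action noise $e''$.

*The real line.* Use the construction with $h=0$, drawing each $e_t$ as a real Gaussian conditioned on $L^ke_t \bmod 1$. Choose a sign $\varsigma_t$, as a function of $s_t$, such that $\mathrm{dist}(Ls_t,\mathbb Z)\equiv\varsigma_tLs_t\pmod1$. Define

$$s^{\mathbb R}_{t+1}=\mathrm{dist}(Ls_t,\mathbb Z)+\varsigma_te_t.$$

Then $s^{\mathbb R}_{t+1}\equiv\pm s_{t+1}\pmod1$, and $\varsigma_te_t$ is Gaussian and independent of the past. So $s^{\mathbb R}$ is the stationary process for the policy $\mathrm{dist}(Ls,\mathbb Z)$, which is unique by Doeblin's theorem. Applying the same map to the mimicking construction lengthens its window by at most one. ∎

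### A.9 Proof of Theorem 4

Take $\tau=0$, so that $Kf=(f*p_e)\circ\pi$, where $p_e$ is the noise density. Write $\mathrm{Var}$ for variance under the uniform law. For nonconstant $f$ in the Sobolev space $H^1(\mathbb T^d)$, let

$$\Omega(f)^2=\frac{\sum_j|j|^2|\hat f_j|^2}{\sum_{j\ne0}|\hat f_j|^2}.$$

Convolution with $p_e$ does not increase $\Omega$, by Chebyshev's association inequality and the monotonicity of $\beta$. By Markov's inequality, at least $3/4$ of the variance of $f$ lies at frequencies $|j|\le2\Omega(f)$.

Composition with $\pi$ multiplies $\|\nabla f\|_2^2$ by at most $L^2J$, and multiplies the variance by at least $1/J$. Therefore

$$\Omega(Kf)\le LJ\,\Omega(f),\qquad\mathrm{Var}(Kf)\ge\frac{3}{4J}\,\beta(2\Omega(f))^2\,\mathrm{Var}(f).\tag{4}$$

Choose a coordinate sine or cosine $\chi$, of frequency one, such that $\chi\circ(\pi-\pi')$ is not constant. Under $M$,

$$f(s):=\mathbb E[\chi(a_t-\pi'(s_t))\mid s_t=s]=\beta(1)\,\chi(\pi(s)-\pi'(s))$$

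is Lipschitz and nonconstant. Put $g=\mathrm{sign}(K^wf-\mu f)$. The transition density with respect to $\mu$ is bounded, so

$$
\mathrm{Cov}\big(g(s_{t-w}),\chi(a_t-\pi'(s_t))\big)=\|K^wf-\mu f\|_{L^1(\mu)}\ge c\,\|K^{w+1}f-\mu f\|_\infty\ge c\,\mathrm{Var}(K^{w+1}f)^{1/2}.
$$

Iterating (4) shows that the square of this covariance is at least

$$c^{\,w+1}\prod_{j=0}^w\beta\big(2\Omega(f)(LJ)^j\big)^2.$$

Under any model with policy $\pi'$ and horizon at most $w$, the covariance is zero. Estimating it from independent trajectories of length $w+2$ gives the stated bound. ∎
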